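# Approximate Counting of Linear Extensions without Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the number of linear extensions of a partial order on $n$ elements to within a factor of $1+\varepsilon$, with probability at least $1-\delta$. Talvitie and Koivisto (2024) achieved expected time $O(\varepsilon^{-2}n^5\log^2 n\log\delta^{-1})$ by emulating Quicksort, with median pivots and with comparisons decided by sampling. We give a simpler proof of their theorem, which also saves a factor of $\log n$. Our scheme adds the elements in a fixed order and averages the number of places where the new element fits into a random linear extension of the earlier ones. A short coupling argument shows that the standard deviation of this number is at most its mean, and Chebyshev's inequality completes the analysis.

## 1. Introduction

A common way to count approximately is to write the count as a product of ratios and to estimate each ratio by sampling. If there are $k$ ratios, each with an unbiased estimator of bounded relative variance, then $O(\varepsilon^{-2}k^2)$ samples suffice for relative error $\varepsilon$ at fixed confidence. The task is thus to find a short product whose factors are easy to estimate.

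For counting linear extensions, a #P-complete problem, the standard product is due to Brightwell and Winkler (1991). They run a sorting algorithm on the partial order and answer each comparison by a vote among random linear extensions. This gives $O(n\log n)$ ratios, all bounded away from zero with high probability. With the exact sampler of Huber (2006), the time is $O(\varepsilon^{-2}n^5\log^3 n)$. Talvitie and Koivisto (2024, Theorem 9) lowered it to $O(\varepsilon^{-2}n^5\log^2 n)$ by choosing Quicksort with linear-time median selection, so that most samples come from small subproblems. Recently, Wang (2026, Corollary B.1) obtained $O(\varepsilon^{-2}n^4\log^2 n\log(n/\varepsilon))$. That result keeps a comparison-based reduction and supplies a faster sampler, analyzed by optimal transport. All these schemes must first learn a suitable product from random data, which prompts the question: *Can the product be fixed in advance, with no sorting at all?*

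We will show that it can, with one factor per element. The resulting scheme draws $O(\varepsilon^{-2}n^2\log\delta^{-1})$ samples. With the sampler used by Talvitie and Koivisto, it runs in expected time $O(\varepsilon^{-2}n^5\log n\log\delta^{-1})$, which implies their theorem. With Wang's sampler, it improves Wang's bound by a factor of $\log^2 n$.

The ingredients have appeared before. Removing one element at a time is the classical self-reduction (Jerrum, Valiant, & Vazirani, 1986; Huber, 2017), and estimating a ratio by trial insertions goes back to Widom (1963). Our variance bound is a special case of an inequality of Chan and Pak (2024, Theorem 1.8), proved there by the combinatorial atlas method. We derive it from a weak form of an inequality of Fishburn (1984). The closest work is that of Aguilera (2026, Sections 1.2–1.3) on balance constants, which proves this weak form by induction and records both steps of our Lemma 4. Our proof of Lemma 3 is a coupling version of that induction. What we contribute is the observation that these facts can replace the whole sorting construction.

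Section 2 fixes the notation and recalls two standard tools. Section 3 presents the scheme and its analysis, and Section 4 compares the argument with the earlier ones. To make the proof self-contained, Appendix A also establishes the guarantee for Huber's sampler.

## 2. Preliminaries

The two tools in this section are the same as in the proof of Talvitie and Koivisto.

### 2.1 Partial Orders and Random Linear Extensions

Let $P=(V,\prec)$ be a partially ordered set, or *poset*, with $n\ge2$ elements. We assume that the relation is stored as a table, which can be built from an acyclic digraph in time $O(n^3)$. If $a\prec b$, we call $b$ a *successor* of $a$. A *linear extension* of a subset $S\subseteq V$ is a list of its elements in which every element comes before all its successors in $S$. We write $\mathcal L(S)$ for the set of these lists and $\ell(S)$ for their number, with $\ell(\emptyset)=1$ and $\ell(P):=\ell(V)$. We abbreviate $S\setminus\{a\}$ to $S-a$.

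Let $p_S(a)$ be the probability that a uniformly random member of $\mathcal L(S)$ begins with $a$. It equals $\ell(S-a)/\ell(S)$ if $a$ is minimal in $S$, and zero otherwise. Given any prefix of the list, the rest is uniform on $\mathcal L(R)$, where $R$ is the set of remaining elements. Thus a uniform linear extension can be generated from left to right, always drawing the next element from $p_R$. We use this description only in the analysis. The algorithm obtains its samples from the following result, proved in Appendix A.

**Theorem 1** (Exact sampling; Huber, 2006)**.** *A uniformly random linear extension of a poset with at most $n$ elements can be generated in expected time $O(n^3\log n)$.*

### 2.2 Randomized Approximations

An *$(\varepsilon,\delta)$-approximation* of a number $z>0$ is a random variable that lies in $[z/(1+\varepsilon),\,(1+\varepsilon)z]$ with probability at least $1-\delta$. It is enough to achieve a constant $\delta$ (Jerrum et al., 1986).

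**Lemma 2** (Medians)**.** *Let $t\ge17\ln\delta^{-1}$ be odd. The median of $t$ independent $(\varepsilon,1/3)$-approximations of $z$ is an $(\varepsilon,\delta)$-approximation of $z$.*

*Proof.* If the median misses the interval, then so do more than half of the variables. This has probability at most $\sum_{j>t/2}\binom tj(1/3)^j(2/3)^{t-j}\le2^t(2/9)^{t/2}=(8/9)^{t/2}\le\delta$. □

## 3. The Insertion Estimator

We first express the ratio $\ell(S)/\ell(S-a)$ as an expected value (Section 3.1), then bound the corresponding variance (Section 3.2), and finally multiply the estimates (Section 3.3).

### 3.1 Counting Slots

Let $a$ be minimal in $S$, and let $L\in\mathcal L(S-a)$. Define $X_a(L)$ as the position of the first successor of $a$ in $L$, or as the length of $L$ plus one if there is no successor. Inserting $a$ into $L$ at position $j$ gives a linear extension of $S$ exactly when $1\le j\le X_a(L)$. We therefore call $X_a(L)$ the number of *slots*.

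Every member of $\mathcal L(S)$ arises from exactly one such pair $(L,j)$. Hence, for $L$ uniform on $\mathcal L(S-a)$,

$$\mathbf E[X_a(L)]=\frac{\ell(S)}{\ell(S-a)}=\frac1{p_S(a)}\,.\tag{1}$$

### 3.2 The Variance of the Number of Slots

We begin by showing that an element's chance of coming next never decreases while it waits.

**Lemma 3** (Monotonicity)**.** *If $b$ is minimal in $S$, then $p_S(a)\le p_{S-b}(a)$ for all $a\in S-b$.*

*Proof.* We use induction on $|S|$. We may assume that $a$ is minimal in $S$, since otherwise $p_S(a)=0$. By (1), it suffices to couple uniform lists $L\in\mathcal L(S-a)$ and $L'\in\mathcal L(S-a-b)$ so that $X_a(L')\le X_a(L)$.

Generate the two lists together from left to right. We maintain that their sets of remaining elements are $R$ and $R-c$, respectively, for some minimal element $c$ of $R$. Initially $(R,c)=(S-a,b)$. While $R\ne\{c\}$, draw $d$ from $p_{R-c}$ and append it to $L'$. Then do one of the following:

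- With probability $p_R(d)/p_{R-c}(d)$, append $d$ to $L$ and continue with the pair $(R-d,c)$.
- Otherwise, append $c$ to $L$ and continue with the pair $(R-c,d)$.

When $R=\{c\}$, finish $L$ with $c$.

Since $|R|<|S|$, the induction hypothesis gives $p_R(d)\le p_{R-c}(d)$ for all $d\in R-c$. So the rule is well defined, and the next element of $L$ has distribution $p_R$. Both lists are therefore uniform. By construction, every element other than $b$ enters $L'$ no later than it enters $L$. As $b$ is not a successor of $a$, we get $X_a(L')\le X_a(L)$. □

**Lemma 4** (Variance)**.** *Let $a$ be minimal in $S$, and let $X:=X_a(L)$ with $L$ uniform on $\mathcal L(S-a)$. Then $\mathbf{Var}(X)\le\mathbf E[X]^2$.*

*Proof.* Put $\mu:=\mathbf E[X]$, and let $H$ be the position of $a$ in a uniform member of $\mathcal L(S)$. Generate that list from left to right. Each step removes a minimal element, so by Lemma 3, until $a$ is chosen, each step chooses it with probability at least $p_S(a)=1/\mu$. Hence $\mathbf E[H]\le\mu$. Summing over the pairs $(L,j)$ now gives

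$$\mu\ \ge\ \mathbf E[H]=\frac1{\ell(S)}\sum_{L\in\mathcal L(S-a)}\ \sum_{j=1}^{X_a(L)}j=\frac{\mathbf E[X(X+1)]}{2\mu}\,.$$

Thus $\mathbf E[X^2]\le2\mu^2$. □

### 3.3 The Insertion Scheme

Fix any linear extension $(v_1,\dots,v_n)$ of $P$. Let $V_i:=\{v_i,\dots,v_n\}$ and $V_{n+1}:=\emptyset$. Then $v_i$ is minimal in $V_i$, and

$$\ell(P)=\prod_{i=1}^n\frac{\ell(V_i)}{\ell(V_{i+1})}\,.\tag{2}$$

Algorithm 1 estimates each factor by an average number of slots.

---

**Algorithm 1** The Insertion scheme

**Input:** A poset $P$ on $n$ elements, reals $\varepsilon,\delta\in(0,1/2)$.
**Output:** An $(\varepsilon,\delta)$-approximation of $\ell(P)$.

1. Find a linear extension $(v_1,\dots,v_n)$ of $P$, and let $m\leftarrow\lceil32n\varepsilon^{-2}\rceil$
2. **for** $i\leftarrow1,\dots,n$, let $Y_i$ be the average of $X_{v_i}(L)$ over $m$ independent uniform samples $L\in\mathcal L(V_{i+1})$
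3. $Z\leftarrow Y_1Y_2\cdots Y_n$
4. **return** the median of $Z$ over $t$ independent runs of steps 2–3, where $t$ is the least odd integer with $t\ge17\ln\delta^{-1}$

---

**Theorem 5.** *For every poset $P$ on $n$ elements and all $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 returns an $(\varepsilon,\delta)$-approximation of $\ell(P)$. It draws $O(\varepsilon^{-2}n^2\log\delta^{-1})$ linear extensions, and its expected running time is $O(\varepsilon^{-2}n^5\log n\log\delta^{-1})$.*

*Proof.* The $Y_i$ are independent, so $\mathbf E[Z]=\ell(P)$ by (1) and (2). By Lemma 4,

$$\frac{\mathbf{Var}(Z)}{\mathbf E[Z]^2}=\prod_{i=1}^n\left(1+\frac{\mathbf{Var}(Y_i)}{\mathbf E[Y_i]^2}\right)-1\le\Big(1+\frac1m\Big)^n-1\le\frac{2n}m\le\frac{\varepsilon^2}{16}\,,$$

where we used $\mathrm e^x\le1+2x$ for $0\le x\le1$. Chebyshev's inequality gives $|Z/\ell(P)-1|\le\varepsilon/2$ with probability at least $3/4$. Since $1-\varepsilon/2\ge1/(1+\varepsilon)$, the variable $Z$ is an $(\varepsilon,1/4)$-approximation of $\ell(P)$, and Lemma 2 applies.

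The algorithm draws $tnm$ samples. Each takes expected time $O(n^3\log n)$ by Theorem 1, and its slots are counted in time $O(n)$. This dominates the remaining work, even if the $O(n\log m)$-bit integers $m^nZ$ are computed exactly. □

*Remark 1.* Any sampler can be substituted. Wang (2026, Corollary 1.3) shows that, given the order table and one linear extension, a sample within total variation distance $\eta$ of uniform can be drawn in time $O(n^2\log(n/\eta))$. Take $\eta:=1/(12nm)$. The $nm$ samples of a run can then be coupled to agree with exact ones except with probability at most $1/12$. So $Z$ is an $(\varepsilon,1/3)$-approximation, and Lemma 2 still applies. The total time becomes $O(\varepsilon^{-2}n^4\log(n/\varepsilon)\log\delta^{-1})$.

*Remark 2.* It matters that we count slots. The usual estimator for (2) records only whether a given element comes first or, dually, last. See Huber (2017, Section 4.1), who quotes a sample size of order $\varepsilon^{-2}n^2$ for this self-reduction. With zero–one variables, that many samples are needed per factor: if all elements are incomparable, $m$ samples per factor leave a relative variance of at least $\sum_{k=1}^n(k-1)/m=n(n-1)/(2m)$.

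## 4. Discussion

We have obtained the bound of Talvitie and Koivisto, with one logarithmic factor to spare, from a product that is known before any sample is drawn. Their proof has to decide comparisons by sampling, bound the probability that some decision is bad, select medians with linearly many comparisons, and account for the cost of a recursive series decomposition. Lemmas 3 and 4 take the place of all four steps, and the algorithm shrinks to a product of $n$ sample means. Compared with Wang's route, Theorem 5 needs neither the comparison-based reduction nor optimal transport.

Our claims concern worst-case bounds only, and we have not run experiments. It would be interesting to know how the scheme compares with the relaxation Tootsie Pop algorithm of Talvitie and Koivisto when both use samplers that are fast in practice.

## Appendix A. Deferred Proof of Theorem 1

The construction is Huber's (2006, 2025) bounding chain for the Markov chain of Karzanov and Khachiyan (1991), combined with coupling from the past (Propp & Wilson, 1996). Posets with fewer than two elements are trivial, so let the elements be $1,\dots,n$ with $n\ge2$, labeled so that $a\prec b$ implies $a<b$.

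**The chain.** A *bound* is a list $r$ of length $n$ obtained by inserting $n-k$ stars into a linear extension of $\{1,\dots,k\}$, for some $k$. Stars are incomparable with everything. A linear extension $x$ *obeys* $r$ if each of $1,\dots,k$ stands in $x$ no later than in $r$. Every $x$ obeys $r^0:=(*,\dots,*,1)$, whereas a bound without stars is obeyed only by itself.

To *try* position $i$ in a list $w$ means to exchange $w_i$ and $w_{i+1}$ unless $w_i\prec w_{i+1}$. One step updates a pair $(x,r)$ as follows:

1. Draw $i\in\{1,\dots,n-1\}$ and $c\in\{0,1\}$ uniformly and independently. Put $c':=1-c$ if $x_i=r_{i+1}$, and $c':=c$ otherwise.
2. If $c=1$, try $i$ in $r$. If $c'=1$, try $i$ in $x$.
3. If $r_n$ is a star, replace it by $k+1$.

The list $r$ remains a bound, and its evolution does not depend on $x$. Given the past, the pair $(i,c')$ is uniform. So $x$ follows a symmetric Markov chain, which preserves the uniform distribution.

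**Obedience is preserved.** Suppose that $x$ obeys $r$. Only part 2 could change this, by leaving some element $a$ at position $i+1$ in $x$ and at position $i$ in $r$. There are three possibilities before the step.

- $a=x_i=r_{i+1}$. Both lists would have to change, but $c'\ne c$.
- $a=x_i=r_i$. Only $x$ changes, although $c'=c$, so $a\prec r_{i+1}$. Then $r_{i+1}$ stands in $x$ after $a$ and at position at most $i+1$. Hence $x_{i+1}=r_{i+1}$, and $x$ cannot change.
- $a=x_{i+1}=r_{i+1}$. Only $r$ changes, although $c'=c$, so $x_i\prec a$. Then $x_i$ occurs in $r$, before $a$ and at position at least $i$. Hence $r_i=x_i$, and $r$ cannot change.

Each case is contradictory, so $x$ still obeys $r$.

**The stars disappear.** Follow an individual star. Until it reaches position $n$ and is replaced, it moves to each neighboring position with probability $q:=1/(2n-2)$ per step. Its expected passage time $h_j$ from $j$ to $j+1$ satisfies $h_1=1/q$ and $h_j=1/q+h_{j-1}$. From any position, its expected lifetime is thus at most $\sum_{j<n}j/q<n^3$. By Markov's inequality, it survives any further $2n^3$ steps with probability at most $1/2$. By the union bound, after $T:=2n^3\lceil\log_2(2n)\rceil$ steps all stars are gone with probability at least $1/2$.

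**Coupling from the past.** A block of $T$ random pairs $(i,c)$, run from $(x,r^0)$, defines a random map $x\mapsto F(x)$ that preserves the uniform distribution. Call the block *successful* if its final bound has no stars. In that case $F$ is constant, and its value is that bound.

Draw and store independent blocks, with maps $F_1,F_2,\dots$, until the first successful one, $F_K$. Output the value of the constant map $F_1\circ\cdots\circ F_K$. This takes time $O(KT)$, and $\mathbf E[K]\le2$.

To see that the output is uniform, let $U$ be a uniform linear extension independent of the blocks. For every $j$, the list $F_1\circ\cdots\circ F_j(U)$ is uniform, and it equals the output whenever $K\le j$. Since $\Pr(K>j)\le2^{-j}$, letting $j\to\infty$ completes the proof. □
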